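# Critical Step Heights for the Correntropy Kalman Filter-Based Disturbance Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-kernel correntropy Kalman filter-based disturbance observer (MKCKF-DOB) was proposed to relieve the bias-variance trade-off of the Kalman filter-based disturbance observer (KF-DOB). We determine how large a step must be for this relief to occur. We consider an observable linear Gaussian plant and a scalar disturbance whose steps are at least $N$ samples apart and at most $h$ noise units high, with $1\le h\le\sqrt N$ and $N\to\infty$. The correntropy iteration is run to convergence, and the loss is the worst-case long-run mean-square error. With the best disturbance covariance and the best constant bandwidth, MKCKF-DOB has loss of order $\min\{h/\sqrt N,(N\log N)^{-1/3}\}+h^2/N$. For $h=o(\sqrt N)$, its gain over the best KF-DOB vanishes if $h\ll N^{1/10}$, is at least a constant factor if $h\gg N^{1/10}$, and tends to infinity exactly when $h\gg N^{1/6}(\log N)^{-1/3}$. The obstacle is latching: a small bandwidth makes the observer reset its covariance repeatedly. A bandwidth scaled by the predicted standard deviation achieves loss $O(\sqrt{\log N/N}+h^2/N)$.

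## 1 Introduction

Unknown loads in motors, vehicles and manipulators often remain constant for a long time and then change abruptly. A disturbance observer should average the noise during the quiet periods and still follow each change quickly.

Linear observers must compromise between these aims. Simultaneous input and state estimation (Gillijns and De Moor, 2007) is unbiased but noisy. KF-DOB models the disturbance as a random walk, and a small random-walk variance gives a smooth but slow estimate. Li et al. (2024b) studied this bias-variance trade-off and proposed two nonlinear remedies. One of them, MKCKF-DOB, applies a Gaussian kernel to the disturbance channel. It builds on the maximum correntropy Kalman filter (Chen et al., 2017) and its multi-kernel version (Li et al., 2024a). In the simulations of Li et al. (2024b), it outperforms KF-DOB at every covariance tested.

The available theory concerns other properties. Chen et al. (2017) and Li et al. (2024a) gave conditions for convergence of the inner fixed-point iteration. Tao et al. (2025) proved mean-square boundedness for a related filter. Khalili et al. (2017) analyzed the tracking of a random walk by a stochastic-gradient correntropy algorithm, which has no covariance recursion. Adaptive bandwidths were designed by Fakoorian et al. (2019), Azimi and Onori (2025) and Zeng et al. (2026), mainly to reject outliers. To our knowledge, the best accuracy attainable by MKCKF-DOB has not been determined.

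This paper determines its order for a scalar disturbance with widely separated steps, under the assumptions of Section 2. The contributions are as follows.

- We reduce the observer to a perturbed scalar recursion and show that a small bandwidth causes latching (**Lemmas 1–4**).
- We find the order of the optimally tuned loss and two critical step heights (**Theorems 1 and 2**). The lower bounds cover every constant covariance and bandwidth.
- We give a bandwidth rule that improves the loss by a polynomial factor at intermediate step heights (**Theorem 3**).

Section 2 states the problem. Section 3 analyzes the trade-off, and Section 4 gives the remedy. Section 5 discusses an example, and Section 6 concludes. Proofs are in the Appendix.

*Notations.* The symbols $c,C$ denote positive constants that depend only on the plant and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$. Limits are taken as $N\to\infty$, and $N$ is always assumed large enough. We set $\langle a_k\rangle=\limsup_{T\to\infty}T^{-1}\sum_{k\le T}a_k$ and $(a)_+=\max\{a,0\}$. The σ-field generated by $y_1,\dots,y_k$ is $\mathcal F_k$.

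## 2 Preliminaries

### 2.1 Kalman Filter-Based Disturbance Observer

Consider

$$x_k=Fx_{k-1}+Gd_{k-1}+w_k,\qquad y_k=Hx_k+v_k,$$

where $x_k\in\mathbb R^{n_x}$, and $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are white and independent of each other and of $x_1$. KF-DOB is the Kalman filter for the augmented state $[d_k;x_k]$ with

$$\Phi=\begin{bmatrix}1&0\\G&F\end{bmatrix},\qquad \bar H=[\,0\;\;H\,]$$

and process covariance $\operatorname{diag}(D,Q)$. We write the design parameter as $D=g^2$, with $g>0$.

**Assumption 1.** The disturbance is scalar, $Q\succ0$, $R\succ0$, and $(\Phi,\bar H)$ is observable.

Let $\Sigma_*$ be the steady-state prediction covariance of the Kalman filter that knows $d$. Define

$$S_*=H\Sigma_*H^T+R,\qquad \Lambda_*=\Sigma_*H^TS_*^{-1},\qquad A_*=F(I-\Lambda_*H),$$

$$U_*=(I-A_*)^{-1}G,\qquad J_*=U_*^TH^TS_*^{-1}HU_*.$$

The matrix $A_*$ is Schur stable. Also $J_*>0$, since otherwise $[1;U_*]$ would be an unobservable eigenvector of $\Phi$. We measure $d$ in *noise units*, meaning that $G$ is rescaled so that $J_*=1$.

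We take $d_1=0$ and $x_1\sim\mathcal N(0,\Sigma_*)$. The observers start from a zero prediction with covariance $P_{1|0}=[1;U_*][1;U_*]^T+\operatorname{diag}(0,\Sigma_*)$.

### 2.2 Multi-Kernel Correntropy Disturbance Observer

MKCKF-DOB (Li et al., 2024b, Algorithm 1) uses the same prediction step. Let $B_p$ be the lower Cholesky factor of $P_{k|k-1}$, and let $\pi_k$ be the $(1,1)$ entry of $P_{k|k-1}$. Starting from $m=1$, it repeats two operations:

1. Compute the Kalman gain $\tilde K$ and the updated estimate using the inflated covariance $B_p\operatorname{diag}(1/m,I)B_p^T$.
2. Set $m=\exp\big(-(\hat d_{k|k}-\hat d_{k|k-1})^2/(2\sigma^2\pi_k)\big)$.

We run this iteration to its limit $m_k$. The covariance update is

$$P_{k|k}=(I-\tilde K\bar H)P_{k|k-1}(I-\tilde K\bar H)^T+\tilde KR\tilde K^T. \tag{1}$$

The bandwidth is $\sigma\in(0,\infty]$, and $\sigma=\infty$ gives KF-DOB.

### 2.3 Problem Description

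Write $\Delta_k=d_k-d_{k-1}$. A deterministic disturbance is *admissible* if $|\Delta_k|\le h$ and its jumps are at least $N$ samples from one another and from time 1. The loss of an observer is

$$L=\sup_{d\ \text{admissible}}\big\langle E(d_k-\hat d_{k|k})^2\big\rangle .$$

This is the worst-case, long-run version of the squared bias plus variance used by Li et al. (2024b). Let $L_{\rm KF}$ be its infimum over $D$ with $\sigma=\infty$. Let $L_{\rm MKC}$ be its infimum over $(D,\sigma)$. The tuning may depend on $N$ and $h$. Throughout,

$$1\le h\le\sqrt N,\qquad \gamma=h/\sqrt N,\qquad h_c=N^{1/6}(\log N)^{-1/3}.$$

Every causal observer satisfies

$$L\ge h^2/N. \tag{2}$$

Indeed, $y_1,\dots,y_k$ do not depend on $\Delta_k$. Every $N$ samples, one of the choices $\Delta_k=\pm h$ therefore gives mean-square error at least $h^2$.

We ask for which $h$ the loss $L_{\rm MKC}$ is smaller than $L_{\rm KF}$, and by how much.

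For the analysis, we divide time into *blocks* of length between $N$ and $2N$, such that jumps occur only at the first instants of blocks. This is possible for every admissible disturbance.

## 3 Bias-Variance Trade-off in MKCKF-DOB

### 3.1 Reduction to a Scalar Recursion

Write

$$P_{k|k-1}=\pi_k[1;U_k][1;U_k]^T+\operatorname{diag}(0,\Sigma_k),$$

and let $\nu_k$ be the innovation. Omitting the index $k$, define

$$S=H\Sigma H^T+R,\qquad \Lambda=\Sigma H^TS^{-1},\qquad a=HU,\qquad J=a^TS^{-1}a,$$

$$p=\pi J,\qquad K=\frac p{p+m},\qquad V=U-\Lambda a,\qquad b=G+FV.$$

These are the two-stage coordinates of Friedland (1969), extended to random biases by Hsieh and Chen (1999). The next lemma shows that the correntropy update preserves their structure.

**Lemma 1.** *For any weight $m\in(0,1]$, the estimates of $d$ and $x$ change by $\kappa\nu$ and $(V\kappa+\Lambda)\nu$, where $\kappa=\pi a^TS^{-1}/(p+m)$. Moreover,*

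$$\frac1{\pi^+}=\frac1\pi+J\Big(1-\frac{(1-m)^2}{m^2+p}\Big),\qquad \pi_{k+1}=\pi^++D, \tag{3}$$

$$U_{k+1}=\lambda b,\qquad \Sigma_{k+1}=F\Sigma^+F^T+Q+\lambda Dbb^T, \tag{4}$$

*where $\pi^+$ is the $(1,1)$ entry of $P_{k|k}$, $\lambda=\pi^+/\pi_{k+1}$ and $\Sigma^+=(I-\Lambda H)\Sigma$.*

*If $J>0$, set $z=a^TS^{-1}\nu/J$ and $\theta=\sigma/(J\sqrt\pi)$. Then $\kappa\nu=Kz$ and $\max\{\pi/(1+p),K^2/J\}\le\pi^+\le1/J$. The weight $m_k$ is the largest root in $(0,1]$ of*

$$\psi_p(m):=2(p+m)^2\log(1/m)=z^2/\theta^2. \tag{5}$$

*In particular, $K$ is an even function of $z$ and is nondecreasing in $|z|$.*

See Appendix 7.1 for the proof.

Let $e_k=d_k-\hat d_{k|k-1}$ and $e_k^+=d_k-\hat d_{k|k}$, so that $e_{k+1}=e_k^++\Delta_{k+1}$. Let $\nu_k^\circ$ be the innovation of the filter that knows $d$. It has law $\mathcal N(0,S_*)$ and is independent of $\mathcal F_{k-1}$.

**Lemma 2.** *There are $g_0>0$ and $\rho\in(0,1)$ such that the following holds for $g\le g_0$ and any adapted weights in $(0,1]$. We have $J_k=1+O(g)$, $p_k\le2$, $(1-Cg)g\le\pi_k\le2$, and*

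$$K_k\ge\frac{p_k}{1+p_k}\ge(1-Cg)g\ge g/2.$$

*The errors satisfy*

$$z_k=e_k+\eta_k+\zeta_k,\qquad e_k^+=(1-K_k)e_k-K_k(\eta_k+\zeta_k). \tag{6}$$

*Given $\mathcal F_{k-1}$, the variable $\zeta_k$ is centered Gaussian with variance $1+O(g)$, and $|\zeta_k|\le C\|\nu_k^\circ\|$. Furthermore, $|\eta_k|\le C\|r_k\|$, where $\eta_k$ and $r_k$ are $\mathcal F_{k-1}$-measurable, $r_1=0$, and*

$$\|r_{k+1}\|\le\rho\|r_k\|+C\big(|\Delta_{k+1}|+g|e_k^+|+g^2\|\nu_k^\circ\|\big). \tag{7}$$

See Appendix 7.2 for the proof. We decrease $g_0$ whenever needed. In particular, $J_k$ and the variance of $\zeta_k$ lie in $[3/4,4/3]$.

### 3.2 Resets and Latching

Call an update a *reset* if $m_k<5/9$, and *ordinary* otherwise.

**Lemma 3.** *Let $g\le g_0$.*

1. *If $z^2/\theta^2\le\delta\le1/4$, then $m\ge1-\delta$. The update is ordinary if $|z|\le\theta/2$, and is a reset if $|z|\ge4\theta$. Always $|(1-K)z|\le\theta$.*
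2. *An ordinary update has $K\le2p$ and $\pi_{k+1}\le\max\{4g,\pi_k\}$. After $t$ consecutive ordinary updates, $\pi\le\max\{4g,10/(t+1)\}$.*
3. *After a reset at time $k$, both $\pi_{k+t}$ and $K_{k+t}$ are at least $c/t$ for all $t\ge1$.*

Let $\mathcal R[i,j)$ be the event that a reset occurs at some time in $[i,j)$.

**Lemma 4 (Latching).** *Let $g\le g_0$.*

1. *There is $c_1>0$ such that, for integers $1\le\ell\le c_1/\sigma^2$ and $1\le n<k$,*

$$\Pr(\mathcal R[k-n,k))\le\Pr(\mathcal R[k,k+\ell))+n2^{-\ell}.$$

2. *Let $g\log^2N\le\sigma^2\le1$, and let $j$ be a stopping time at which a reset occurs. Let $j'$ be the first later time at which $|\eta|>1$ or a new block begins. Given $\mathcal F_j$, the probability of no reset in $[j+2,j')$ is at least $q=\exp(-C/\sigma^2)$.*

See Appendices 7.3 and 7.4 for the proofs.

**Remark 1.** The observer tests one innovation against a threshold of order $\sigma/\sqrt{\pi_k}$. A reset raises $\pi_k$ to order one, which lowers the threshold to order $\sigma$. If $\sigma$ is small, noise alone then causes further resets. The chance of leaving this cycle is exponentially small in $1/\sigma^2$.

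### 3.3 The Optimally Tuned Loss

We first record the baseline. It is the familiar balance between noise and lag in small-gain tracking (see Benveniste et al., 1990).

**Proposition 1.** *Under Assumption 1, if $1\le h=o(\sqrt N)$, then $L_{\rm KF}=(1+o(1))\gamma$. This value is attained asymptotically by $D=\gamma^2$.*

**Theorem 1.** *Under Assumption 1, uniformly for $1\le h\le\sqrt N$,*

$$L_{\rm MKC}\asymp\min\Big\{\frac h{\sqrt N},\ \frac1{(N\log N)^{1/3}}\Big\}+\frac{h^2}N .$$

*For $h\ge h_c$, this order is attained by $D=(N\log N)^{-2/3}$ and $\sigma^2=A/\log N$, for a suitable constant $A$ depending only on the plant.*

**Theorem 2.** *Let Assumption 1 hold and $1\le h=o(\sqrt N)$.*

*(a) If $h/N^{1/10}\to0$, then $L_{\rm MKC}/L_{\rm KF}\to1$.*

*(b) If $h/N^{1/10}\to\infty$, then $\limsup L_{\rm MKC}/L_{\rm KF}\le1-\alpha$, where $\alpha>0$ depends only on the plant.*

See Appendices 7.5–7.8 for the proofs. Table 1 combines these results with (2).

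**Table 1.** Optimally tuned MKCKF-DOB.

| Step height | Loss | Gain over KF-DOB |
|---|---|---|
| $1\le h\ll N^{1/10}$ | $(1+o(1))h/\sqrt N$ | none asymptotically |
| $N^{1/10}\ll h\lesssim h_c$ | $\asymp h/\sqrt N$ | constant factor |
| $h_c\ll h\lesssim N^{1/3}(\log N)^{-1/6}$ | $\asymp(N\log N)^{-1/3}$ | unbounded |
| $N^{1/3}(\log N)^{-1/6}\lesssim h\ll\sqrt N$ | $\asymp h^2/N$ | unbounded; no causal observer has a better order |

**Remark 2.** The exponents have a simple interpretation. Between jumps, the variance is of order $g$ and the threshold is of order $\sigma/\sqrt g$. A step just below the threshold contributes $\sigma^2/(g^2N)$ to the loss. Recovery from resets requires $\sigma^2\gtrsim1/\log N$, and balancing the two costs gives $g^3\asymp1/(N\log N)$.

A smaller step can benefit from the kernel without causing a reset, provided $\sigma^2\asymp gh^2$. Noise then starts latching with probability about $\exp(-ch^2)$, while the escape probability is about $\exp(-C/\sigma^2)$. The two exponents balance at $h\asymp N^{1/10}$. Since latching may take very long to begin, Theorem 2(a) does not exclude gains over a finite horizon.

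## 4 Remedy

Latching occurs because the threshold falls when the covariance rises. The threshold stays constant if we replace $\sigma$ at time $k$ by

$$\sigma_k=\Theta J_k\sqrt{\pi_k}. \tag{8}$$

Both $J_k$ and $\pi_k$ are computed from the predicted covariance. The rest of the algorithm is unchanged, and now $\theta_k\equiv\Theta$.

**Theorem 3.** *Under Assumption 1, use (8) with $\Theta=A\sqrt{\log N}$ and $D=\log N/N$, for a suitable constant $A$ depending only on the plant. Then, simultaneously for all $1\le h\le\sqrt N$,*

$$L\le C\Big(\sqrt{\frac{\log N}N}+\frac{h^2}N\Big).$$

See Appendix 7.9 for the proof.

**Remark 3.** This tuning does not require $h$. Its gain over KF-DOB is unbounded for $\sqrt{\log N}\ll h\ll\sqrt N$. For $h_c\le h\le(N\log N)^{1/4}$, it beats every constant-bandwidth MKCKF-DOB by a factor of at least $cN^{1/6}(\log N)^{-5/6}$. For $(N\log N)^{1/4}\le h\le\sqrt N$, it has optimal order among all causal observers, by (2).

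Raising the covariance after a jump is detected is a classical idea (Willsky and Jones, 1976). Such detectors can accumulate evidence over many samples, and we do not claim that (8) is optimal for small steps.

## 5 Example

We locate the manipulator example of Li et al. (2024b) on our scale by direct calculation. If $I-F$ is invertible and $T_0=H(I-F)^{-1}$, spectral factorization at zero frequency gives

$$J_*=G^TT_0^T(T_0QT_0^T+R)^{-1}T_0G.$$

In that example, $T_0=[100\;\;1000]$, $G=[0.1;0]$, $Q=10^{-4}I$ and $R=10^{-4}$. Hence $J_*\approx0.99$ before rescaling, and the step of size 50 has $h\approx50$.

Both $N^{1/10}$ and $h_c$ are below 5 for $2\le N\le10^6$. The reported improvement therefore concerns a very large step and does not conflict with Theorem 2(a). This comparison is only indicative, because our results are asymptotic and their constants depend on the plant.

## 6 Conclusion

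For a scalar disturbance with widely separated steps, the long-run benefit of MKCKF-DOB changes at two step heights, $N^{1/10}$ and $N^{1/6}(\log N)^{-1/3}$. Both arise from feedback between the kernel weight and the covariance update. Normalizing the bandwidth gives a polynomial improvement at intermediate heights. Vector disturbances and early termination of the inner iteration are not covered by our proofs.

## 7 Appendix

### 7.1 Proof of Lemma 1

The first column of $B_p$ is $\sqrt\pi[1;U]$. Inflation therefore replaces $\pi$ by $\pi/m$ and leaves $U$ and $\Sigma$ unchanged. Since $(S+\pi aa^T/m)^{-1}=S^{-1}(I-a\kappa)$, the gain is $\tilde K=[\kappa;V\kappa+\Lambda]$.

Equation (1) is the covariance of the updated error when the prior error is $[\epsilon;U\epsilon+\xi]$, where $\epsilon,\xi,v$ are independent with covariances $\pi,\Sigma,R$. That updated error is $[\epsilon^+;V\epsilon^++\xi^+]$, with

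$$\epsilon^+=(1-K)\epsilon-\kappa(H\xi+v),\qquad \xi^+=\xi-\Lambda(H\xi+v).$$

These two variables are uncorrelated. Their covariances are $\pi^+=\pi(m^2+p)/(p+m)^2$ and $\Sigma^+$. This gives the first identity in (3) and the bounds on $\pi^+$. The next predicted covariance is

$$\pi^+[1;b][1;b]^T+\operatorname{diag}(D,F\Sigma^+F^T+Q).$$

Its first column and Schur complement give the remaining identities in (3) and (4).

The inner iteration is $m\mapsto\exp\big(-z^2/(2\theta^2(p+m)^2)\big)$. This map is nondecreasing in $m$, nonincreasing in $|z|$, and positive at $m=0$. From $m=1$, the iterates decrease to its largest fixed point. ∎

### 7.2 Proof of Lemma 2

Choose state coordinates in which $\|A_*\|<1$. The Riccati map $\Sigma\mapsto F\Sigma^+F^T+Q$ has derivative $X\mapsto A_*XA_*^T$ at $\Sigma_*$.

Suppose that $(\Sigma_k,U_k)$ is close to $(\Sigma_*,U_*)$ and $\pi_k\ge g/2$. Then $\pi_{k+1}\ge\pi_k/(1+2\pi_k)+g^2\ge g/2$, so $1-\lambda\le2g$. By (4), for some $\rho<1$,

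$$\|\Sigma_{k+1}-\Sigma_*\|\le\rho\|\Sigma_k-\Sigma_*\|+Cg^2,$$

$$\|U_{k+1}-U_*\|\le\rho\|U_k-U_*\|+C\|\Sigma_k-\Sigma_*\|+Cg.$$

For small $g_0$, induction gives $\Sigma_k=\Sigma_*+O(g^2)$, $U_k=U_*+O(g)$ and $J_k=1+O(g)$.

The upper bounds on $\pi_k$ and $p_k$ follow from $\pi^+\le1/J$. For the lower bounds, let $\bar J=1+Cg$ bound all $J_k$. The increasing map $\pi\mapsto\pi/(1+\bar J\pi)+g^2$ sends $g/\sqrt{\bar J}$ above itself. Thus $\pi_k\ge g/\sqrt{\bar J}$.

Let $x^\circ_{k|k-1}$ be the prediction of the filter that knows $d$, and set

$$r_k=x^\circ_{k|k-1}-\hat x_{k|k-1}-U_ke_k.$$

Then $\nu=ae+Hr+\nu^\circ$. This gives (6), with $\eta=a^TS^{-1}Hr/J$ and $\zeta=a^TS^{-1}\nu^\circ/J$. Lemma 1 also gives

$$r_{k+1}=F(I-\Lambda_kH)r_k+F(\Lambda_*-\Lambda_k)\nu_k^\circ+(1-\lambda_k)b_ke_k^+-U_{k+1}\Delta_{k+1},$$

which implies (7). ∎

### 7.3 Proof of Lemma 3

*Part 1.* Since $\psi_p(1)=0$, any $m'$ with $\psi_p(m')\ge z^2/\theta^2$ satisfies $m'\le m$. The first claim follows from $\psi_p(1-\delta)\ge2(1-\delta)^2\delta\ge\delta$. Taking $\delta=1/4$ gives the condition for an ordinary update.

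An ordinary update has $z^2/\theta^2\le18\log(9/5)<16$, which gives the condition for a reset. Finally, (5) yields $|(1-K)z|=\theta m\sqrt{2\log(1/m)}\le\theta$.

*Part 2.* If $m\ge5/9$, then $K\le2p$, and (3) gives $1/\pi^+\ge1/\pi+1/4$. Hence $\pi_{k+1}\le\pi-\pi^2/6+g^2$. This bound increases on $[0,2]$ and is at most $\pi-\pi^2/10$ for $\pi\ge4g$. Thus $1/\pi$ grows by at least $1/10$ per update until $\pi\le4g$, and $\pi$ then stays at most $4g$.

*Part 3.* Let $m_*=\exp(-1/2)>5/9$. At a reset, $\psi_p(m)>\psi_p(m_*)\ge\psi_0(m_*)$. We have $\psi_p(m)=\psi_0(m)/(1-K)^2$, and $\psi_0$ increases strictly on $(0,m_*)$. Therefore

$$(1-K)^2\le\psi_0(5/9)/\psi_0(m_*)<1.$$

So $K\ge c$ and $\pi_{k+1}\ge K^2/J\ge c$. Each later update increases $1/\pi$ by at most 2, and always $K\ge p/(1+p)$. ∎

### 7.4 Proof of Lemma 4

*Part 1.* After a reset at $j$, Lemma 3 gives $\theta_{j+t}^2\le C\sigma^2t$. For small $c_1$, this implies $\theta_{j+t}\le1/8$ for $t\le\ell$. An ordinary update then requires $|z|<1/2$, which has conditional probability at most $1/2$. So a reset is followed by $\ell$ ordinary updates with probability at most $2^{-\ell}$. Take a union bound over the position of the last reset in $[k-n,k)$.

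*Part 2.* We impose one condition at each time before $j'$ and multiply the conditional probabilities. This is valid because $\{k<j'\}$ is determined at time $k-1$.

At $j+1$, we have $\theta\le C$. Require $|\zeta|\le1$, which has probability at least $1/2$. Since $e^+=(1-K)z-\eta-\zeta$, we obtain $|e^+|\le B_0$ for a constant $B_0\ge1$.

Number the subsequent updates $t=1,2,\dots$. As long as the preceding ones are ordinary, Lemma 3 gives

$$\theta/2\ge\vartheta_t:=c\sigma\sqrt{\min\{t,1/g\}}.$$

The limiting value of $\vartheta_t$ is at least $c\log N$.

While $\vartheta_t<4B_0$, require that $z$ have the sign of $e$ and that $|z|\le\vartheta_t/4$. The update is then ordinary, and $|e-Kz|\le B_0$. Since $|e+\eta|\le B_0+1$, the condition has probability at least $c\sigma\sqrt t$. If this phase has $n$ updates, the product is at least

$$(c\sigma)^n\sqrt{n!}\ge(c'\sigma^2n)^{n/2}\ge\exp(-C/\sigma^2),$$

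because $x\log x$ is bounded below.

Once $\vartheta_t\ge4B_0$, require $|\zeta|\le\vartheta_t/4$. Then $|\eta+\zeta|\le\vartheta_t/2$, and induction in (6) gives $|e|\le\vartheta_t/2$. Hence $|z|\le\vartheta_t$, and the update is ordinary. This phase has probability at least

$$\prod_t\big(1-\exp(-c\vartheta_t^2)\big)\ge\exp\big(-C/\sigma^2-CN\exp(-c\log^2N)\big).$$

Multiplying the bounds proves the claim. ∎

### 7.5 Auxiliary Estimates

The *cost* of an interval is $\sum E(e_k^+)^2$ over that interval. We use three elementary facts, the last two for $g\le g_0$.

**(F1)** Let $z\sim\mathcal N(\mu,s^2)$, and let $\varphi$ be odd with $0\le K_1\le\varphi(z)/z\le K_2$. Then $E\varphi=\bar K\mu$ for some $\bar K\in[K_1,K_2]$, and $E\varphi^2/(\mu^2+s^2)\in[K_1^2,K_2^2]$. For the first claim, pair $z>0$ with $-z$: the difference of their densities has the sign of $\mu$.

**(F2)** If $|\eta+\zeta|\le B$, then $(|e^+|-B)_+\le(1-K)(|e|-B)_+$. This follows from (6).

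**(F3)** Consider an interval of length at most $3N$. Suppose that the initial $|e|$ and $\|r\|$, all subsequent jumps, and all $\|\nu^\circ\|$ are at most $B$. Then $|e|,|e^+|,\|r\|,|z|\le CB$ throughout. Indeed, (7) gives $\max\|r\|\le C(B+g\max|e^+|)$, while (F2) gives $\max|e^+|\le C(B+\max\|r\|)$.

Call a time $k$ *$\beta$-good* if $\pi_k\le\beta$, $|e_k|\le1$ and $\|r_k\|\le1$.

**Lemma 5.** *There is $c_0>0$ such that every tuning $(D,\sigma)$ with $L\le c_0$ has $g\le\min\{g_0,CL\}$. For every admissible disturbance and $4g\le\beta\le1$, it also satisfies*

$$\langle\Pr(\text{reset at }k)\rangle+\langle E(e_k^2+\|r_k\|^2)\rangle\le CL,\qquad \langle\Pr(k\text{ is not }\beta\text{-good})\rangle\le CL/\beta.$$

*Proof.* The increments of $z\mapsto Kz$ are at least those of $z\mapsto pz/(1+p)$. Hence, for every $D$,

$$E[(e_k^+)^2\mid\mathcal F_{k-1}]\ge\frac{\pi^2\,a^TS^{-1}S_*S^{-1}a}{(1+p)^2}. \tag{9}$$

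*The case $g>g_0$.* We show that $L\ge c$. For $k\ge2$, (3) and (4) give $\pi\ge D$ and $DUU^T\preceq\Sigma$. It follows that $DJ\le1$ and $DVV^T\preceq\Sigma^+$. Thus $\Sigma_{k+1}\preceq3F\Sigma^+F^T+CDI$.

Choose $\Lambda_0$ so that $A_0=F-\Lambda_0H$ is nilpotent. Optimality of the Kalman gain gives $\Sigma_{k+1}\preceq3A_0\Sigma_kA_0^T+CDI$, so $\Sigma_k\preceq CDI$ for all $k$. The right side of (9) is therefore at least $c\iota_k$, where

$$\iota=\frac{\pi^2J}{D(1+p)^2}\ge\frac{DJ}4.$$

Suppose that $\iota\le\varepsilon$ at $M=\lceil1/\varepsilon\rceil+n_x+1$ consecutive times. At these times $DJ\le4\varepsilon$, so $\|a\|+\|\Lambda a\|\le C\sqrt\varepsilon$. Also $p/(1+p)=\sqrt{\iota DJ}\le2\varepsilon$, so $\pi_{k+1}\ge(1-2\varepsilon)\pi_k+D$.

At the last $n_x+1$ of these times, we consequently have $\pi\ge cD/\varepsilon$ and $1-\lambda\le C\varepsilon$. The vectors $u_k=[1;U_k]$ then satisfy

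$$\|u_{k+1}-\Phi u_k\|+\|\bar Hu_k\|\le C\sqrt\varepsilon\,\|u_k\|.$$

For a small constant $\varepsilon$, this contradicts observability. Hence $L\ge c\varepsilon/M$, and a small $c_0$ excludes this case.

*The case $g\le g_0$.* By Lemma 3 and (9), $\Pr(\text{reset at }k)\le CE(e_{k+1}^+)^2$. By (2) and (7), $\langle E(e_k^2+\|r_k\|^2)\rangle\le C(L+g^4)$.

To bound $g$, take $d\equiv0$. Put $f(x)=1-\cos(x/\sqrt g)$ and $\varphi=\min\{K,2p\}z$. When $\pi\le4g$, we have $g/2\le\varphi/z\le16g$. We claim that, at such times,

$$E[f(e-\varphi)-f(e)\mid\mathcal F_{k-1}]\ge cg-C(e^2+\eta^2). \tag{10}$$

Use Taylor's formula with $|f'(x)|\le|x|/g$ and $gf''(x)\ge1-\min\{2,x^2/g\}$. By (F1), the linear term is at least $-C(e^2+\eta^2)$, and $E\varphi^2/(2g)\ge cg$. Since $\varphi^2\le Cg^2((e+\eta)^2+\zeta^2)$, the remaining term has magnitude at most

$$Cg(e+\eta)^2+CE[\zeta^2(e^2+\varphi^2)\mid\mathcal F_{k-1}]\le C(e^2+\eta^2+g^2).$$

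This proves (10).

Let $Z_T$ count the resets up to time $T$. By Lemma 3, the times with $\pi\le4g$ form at most $Z_T+1$ runs, and there are at most $C(Z_T+1)/g$ other times. Within a run, every update except possibly the last is ordinary. Thus $\sum[f(e-\varphi)-f(e)]$ telescopes over each run to at most 2.

Summing (10), dividing by $T$ and letting $T\to\infty$ gives $g\le C(L+g^4)$. Hence $g\le CL$.

Finally, apart from an initial period, $\pi_k>\beta$ requires a reset in the previous $\lceil10/\beta\rceil$ updates. A union bound and Markov's inequality give the last claim. ∎

For $\delta=\delta_N\to0$, the *clipped observer* uses $\max\{m_k,1-\delta\}$ in place of $m_k$ from some time $k_0$ onward. KF-DOB is a special case. Put $t_1=\lceil g^{-1}\log^2N\rceil$.

**Lemma 6.** *Let $c/\sqrt N\le g\to0$, and consider the clipped observer, with expectations conditional on $\mathcal F_{k_0-1}$. Take an interval of length $n\in[N/4,2N]$ that starts at $k_1\ge k_0+t_1$ and has no jump after $k_1$. If $X=E(e_{k_1}^2+\|r_{k_1}\|^2)\le N^2$, its cost is*

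$$(1+o(1))\frac{gn}2+\frac{Ee_{k_1}^2+o(X)}{2g}. \tag{11}$$

*A block of length $n'$ that immediately follows this interval and begins with a jump $\Delta$ satisfies the same hypotheses. Its cost is*

$$(1+o(1))\frac{gn'}2+\frac{\Delta^2+o(h^2)}{2g}. \tag{12}$$

*Proof.* All clipped updates are ordinary, so $\pi\le4g$ after $3/g$ of them. Then (3) gives

$$\pi_{k+1}-g=(\pi_k-g)(1-\pi_k-g)+o(g^2).$$

From $k_0+t_1$ onward, therefore, $K=(1+o(1))g$ uniformly in $z$. By (F1) and $2g|e\eta|\le g^{3/2}e^2+g^{1/2}\eta^2$,

$$E(e^+)^2=\big(1-(2+o(1))g\big)Ee^2+(1+o(1))g^2+O\big(\sqrt g\,E\|r\|^2\big). \tag{13}$$

In the absence of a jump, (7) gives

$$E\|r_{k+1}\|^2\le\rho E\|r_k\|^2+Cg^2E(e_k^+)^2+Cg^4.$$

So $X_k=E(e_k^2+\|r_k\|^2)$ satisfies $X_{k+1}\le(1-g/2)X_k+3g^2$ and is $O(g)$ at the end of the interval. Also

$$\sum E\|r\|^2\le C\Big(X+g^2\sum Ee^2+g^4n\Big).$$

Summing (13) now proves (11). The next block starts with $E(e-\Delta)^2=O(g)$ and $E\|r\|^2=O(g+\Delta^2)$, which gives (12). ∎

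We next prepare the upper bounds. Let $\rho_1=(1+\rho)/2$ and $W_k=\sum_{j\le k}\rho_1^{k-j}\|\nu_j^\circ\|$. Uniformly in $k$, we have $\Pr(W_k>x)\le C\exp(-cx^2)$. Let $t$ denote time since the start of the current block. Choose $t_0=\lceil C\log N\rceil$ so that $h\rho_1^{t_0}\le1/N$.

Suppose that $\theta_k\le\Theta$ for all $k$. Lemma 3 gives $|e^+|\le\Theta+C\|r\|+C\|\nu^\circ\|$. Substituting into (7) and iterating yields

$$\|r_k\|\le C(h\rho_1^t+g\Theta+gW_k),\qquad |e_k^+|\le C(h\rho_1^t+\Theta+W_k). \tag{14}$$

Lemmas 1–3, the bound (14) and the next lemma also apply to an $\mathcal F_{k-1}$-measurable bandwidth $\sigma_k$.

**Lemma 7.** *Suppose $c/\sqrt N\le g\le1/\log N$, $\theta_k\le\Theta$ and $C_1\log N\le\Theta^2\le C/g$, with $C_1$ a sufficiently large constant. Let $Z$ count the resets of a block at times $t\ge t_0$. The cost of that block is at most*

$$C\big(h^2+gN+\Theta^2/g+\Theta^2EZ\big).$$

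*Proof.* By (14), the first $t_0$ updates and the last update cost at most $C(h^2+\Theta^2\log N)$. For $t\ge t_0$, we have $E\eta^2\le Cg$.

Put $\Psi_k=e_k^2/\pi_k$ and $\Psi_k^+=(e_k^+)^2/\pi_{k+1}$, and let $\varphi=\min\{K,2p\}z$. An ordinary update has $\Psi^+\le(1+p)(e-\varphi)^2/\pi$. Apply (F1) with $K_1=p/(1+p)$ and $K_2=2p$. If $p\le p_0$, a small constant, this gives

$$\frac{1+p}\pi E[(e-\varphi)^2\mid\mathcal F_{k-1}]\le\Psi-\frac{e^2}4+C\eta^2+C\pi.$$

Call an update exceptional if it is a reset or has $p>p_0$. Then $\pi_{k+1}\ge c$, so (14) gives $\Psi^++e^2\le C(\Theta^2+W_k^2)$. Since $E[W_k^2;W_k>\Theta]\le C/N$, we obtain

$$E\Psi_k^++\tfrac14Ee_k^2\le E\Psi_k+Cg+CE\pi_k+C\Theta^2\Pr(k\text{ is exceptional}).$$

By Lemma 3, there are at most $C(1+Z)$ exceptional updates, and $\sum\pi_k\le CgN+C(1+Z)\log N$. At $t=t_0$, we have $E\Psi\le C\Theta^2/g$. Since $\Psi_{k+1}=\Psi_k^+$ within the block, summation proves the claim. ∎

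### 7.6 Proof of Theorem 1

**Lower bound.** The loss is nondecreasing in $h$, and $h_c/\sqrt N=(N\log N)^{-1/3}$. In view of (2), it suffices to prove $L\ge c\gamma$ for $h\le c_2h_c$, where $c_2$ is a small constant. We may assume $L\le\gamma$, so Lemma 5 applies. We will show that

$$g\ge c\gamma, \tag{15}$$

which suffices because $g\le CL$. Use the *periodic disturbance*, which jumps by $h$ every $N$ samples.

*Step 1: we show $\langle\Pr(\mathcal R[k,k+3N))\rangle\le1/4$.* Put $\ell=\lceil2\log_2N\rceil$. If $\sigma^2\le c_1/\ell$, Lemmas 4 and 5 bound this average by $C\ell\gamma+3/N$, which tends to zero.

Otherwise $\sigma^2\ge c/\log N$. Let $\beta\ge4g$. Suppose that $k$ is $\beta$-good and $\|\nu^\circ\|\le\log N$ on $[k,k+3N)$. By (F3), Lemma 3 and induction, this interval contains no reset and satisfies

$$z^2/\theta^2\le C\beta(h+\log N)^2/\sigma^2, \tag{16}$$

provided the right side is at most $1/4$.

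Take $\beta=M\gamma$, with $M$ a constant large enough that $\beta\ge4g$ and good times have average probability at least $7/8$. The right side of (16) is at most $CM(h/h_c)^3+o(1)$, which is below $1/4$ for small $c_2$. The noise condition fails with probability $o(1)$. This completes Step 1.

*Step 2: we prove (15).* Call a jump time $\tau$ *free* if there is no reset in $[\tau-N,\tau+N)$. By Step 1, jumps are free with average probability at least $3/4$. Within $N/2$ samples of a free jump, Lemma 3 gives $K\le K_{\max}:=C(g+1/N)$.

Let $n=\lfloor1/(10K_{\max})\rfloor\le N/2$ and $\mathcal I=[\tau-n,\tau+n)$. If $\tau$ is free and $i<\tau\le j$ lie in $\mathcal I$, then

$$h\le|e_i^+|+|e_j^+|+K_{\max}\sum_{\mathcal I}|z|.$$

Square this inequality and average over $i$ and $j$. Using Cauchy–Schwarz and $Ez^2\le2+CE(e^2+\|r\|^2)$, we get

$$h^2\Pr(\tau\text{ is free})\le CK_{\max}\sum_{\mathcal I}E\big((e^+)^2+e^2+\|r\|^2\big)+\tfrac14.$$

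Averaging over jumps and applying Lemma 5 gives $h^2/2\le CK_{\max}N\gamma$. Thus $g+1/N\ge c\gamma$. Since $\gamma\ge N^{-1/2}$, this proves (15).

**Upper bound.** For $h\le h_c$, use Proposition 1, whose proof below does not rely on this upper bound.

For larger $h$, take $g=(N\log N)^{-1/3}$ and $\sigma^2=A/\log N$. Lemma 7 applies with $\Theta^2=C\sigma^2/g$, and $\Theta^2/g=CAgN$. Choose $A$ so that the probability $q$ in Lemma 4 is at least $N^{-1/4}$.

By (14), $|\eta|\le1$ at all times $t\ge t_0$ of a block, except with probability at most $N^{-2}$. Apply Part 2 of Lemma 4 at the first, third, fifth and subsequent odd-numbered resets after $t_0$. Each trial succeeds with conditional probability at least $q$. Hence

$$EZ\le2/q+2/N\le1/g.$$

By Lemma 7, each block costs at most $C(h^2+gN)$. ∎

### 7.7 Proof of Proposition 1

Let $\sigma=\infty$ and $g\asymp\gamma$. By (F3), the second block satisfies the hypotheses of Lemma 6. By induction, (12) holds for all later blocks. Thus

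$$L=(1+o(1))\Big(\frac g2+\frac{\gamma^2}{2g}\Big),$$

with the periodic disturbance giving the lower bound. The expression in the last parentheses has minimum $\gamma$, at $g=\gamma$.

It remains to show that every tuning with $L\le\gamma$ has $g\asymp\gamma$. Lemma 5 gives $g\le C\gamma$. KF-DOB has no resets, so every jump is free. Step 2 of Appendix 7.6 then applies for any $h=o(\sqrt N)$ and gives $g\ge c\gamma$. ∎

### 7.8 Proof of Theorem 2

**(a)** Since $L_{\rm MKC}\le L_{\rm KF}$, it suffices to show that any tuning with $L\le\gamma$ has $L\ge(1-o(1))\gamma$. Lemma 5 and (15) give $g\asymp\gamma$. We use the periodic disturbance.

We first show that $\sigma^2\ge\varepsilon\sqrt\gamma$ for a small constant $\varepsilon$. Suppose otherwise. Then $\theta^2\le C\varepsilon/\sqrt\gamma$. By Lemma 3, every update is a reset with conditional probability at least $q_0=c\exp(-C\varepsilon/\sqrt\gamma)$.

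Take $n=\lceil1/q_0\rceil$ and $\ell=\lfloor c_1/(\varepsilon\sqrt\gamma)\rfloor$. Lemmas 4 and 5 give

$$\tfrac12\le\langle\Pr(\mathcal R[k-n,k))\rangle\le C\ell\gamma+n2^{-\ell}.$$

For a sufficiently small fixed $\varepsilon$, the right side tends to zero, a contradiction.

Since $h=o(N^{1/10})$, we have $\omega:=\sqrt\gamma\,(h+\log N)^2\to0$. Put $\beta=\gamma/\sqrt\omega$. By Lemma 5, times are $\beta$-good with average probability $1-o(1)$. The right side of (16) is at most $\delta:=C\sqrt\omega$.

Fix a jump time $\tau$ and $k_0\in(\tau-2N,\tau-N]$. Condition on $\mathcal F_{k_0-1}$, on the event that $k_0$ is good, and start the clipped observer at $k_0$. By (F3), Lemma 6 applies to the $\lceil N/2\rceil$ samples before $\tau$. By (12), the clipped cost of the block starting at $\tau$ is at least $(1-o(1))\gamma N$.

By (16) and Lemma 3, the clipped and actual observers coincide on $[k_0,k_0+3N)$ if $\|\nu^\circ\|\le\log N$ there. By (F3) and the Gaussian tail bound, the complementary event contributes $o(1)$ to the clipped cost. So the actual block cost is at least

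$$(1-o(1))\gamma N\Pr(k_0\text{ is }\beta\text{-good}).$$

Averaging over $k_0$ and $\tau$ proves (a).

**(b)** If $h\ge Mh_c$ for a large constant $M$, Theorem 1 and Proposition 1 give a ratio below $1/2$. Assume therefore that $h\le Mh_c$.

Take $g=\gamma$ and $\sigma^2=Agh^2$, with $A$ to be fixed. Then $gh\to0$ and $g\log^2N\le\sigma^2\to0$. We always have $\theta^2\le2Ah^2$, and $\theta\ge\sqrt A\,h/3$ whenever $\pi\le4g$.

*Step 1: pathwise bounds.* For $B\in\{\log N,h\}$, let $\mathcal E_B$ be the event that $W\le B$ throughout the current and previous blocks. On this event, (14) gives $|\eta|\le Ch$ at all times. For $t\ge t_0$, it gives $\|r\|,|\eta|\le1$ and $|\eta+\zeta|\le C_2B$.

By (14), (F2) and $K\ge g/2$, we have $|e|,|e^+|\le2C_2B$ for $t\ge2t_1$ in both blocks. So the current block starts with $|e|\le h+2C_2B$, and $|z|\le C_3h$ throughout it. For large $N$, the constants $C_2$ and $C_3$ do not depend on $A$.

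Fix $A=36C_3^2$. On $\mathcal E_B$, once $\pi\le4g$, no reset occurs in the rest of the current block.

*Step 2: latching is rare.* Call a block *quiet* if it starts with $\pi\le4g$. Let $\chi_i$ be the probability that block $i$ is not quiet. On $\mathcal E_h$, Step 1 and Lemma 3 show that the next block is quiet in each of three cases:

- The current block is quiet.
- There is no reset at times $t_0\le t\le N/2$.
- The first reset in that range is followed by the event in Part 2 of Lemma 4.

Therefore

$$\chi_{i+1}\le(1-q)\chi_i+CN\exp(-ch^2).$$

Since $h/N^{1/10}\to\infty$, we have $\sigma^{-2}=\sqrt N/(Ah^3)=o(h^2)$. It follows that

$$\limsup_i\chi_i\le CN\exp(-ch^2+C/\sigma^2)\le N^{-10}.$$

By (14) and Cauchy–Schwarz, non-quiet blocks and failures of $\mathcal E_{\log N}$ contribute $o(\gamma)$ to the loss.

*Step 3: the transient is shorter.* Consider a quiet block on $\mathcal E_{\log N}$. It has no resets, and $(1-o(1))g\le K\le16g$. Its first $t_0$ updates cost $o(h^2/g)$ and leave $|e|\le(1+o(1))h$.

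For $t\ge t_0$, put $f_k=(|e_k|-C_2\log N)_+$. By (F2), $f_k$ is nonincreasing and

$$f_k^2\le\frac{f_k^2-f_{k+1}^2}{2K_k-K_k^2}.$$

If $f_k\ge h/2$, then $z^2/\theta^2\ge1/(8A)$. By (5), $m\le\exp(-1/(24A))$, so $K\ge(1+\alpha_0)g$ for a constant $\alpha_0>0$. The updates with $f_k<h/2$ reduce $f^2$ by at most $h^2/4$ in total. Hence

$$\sum f_k^2\le(1+o(1))\frac{h^2}{2g}\Big(\frac3{4(1+\alpha_0)}+\frac14\Big).$$

Write the last factor as $1-2\alpha$. Since $t_1\log^2N=o(h^2/g)$, the first $3t_1$ updates cost at most $(1-2\alpha+o(1))h^2/(2g)$.

From $t=2t_1$ onward, $|e|,\|r\|,|z|\le C\log N$. The observer thus coincides with the one clipped from that time, with $\delta=Ch^{-2}\log^2N$. Condition only on the history before clipping begins. By (F3), the clipped observer has $X\le C\log^2N$ at $t=3t_1$. By (11), the rest of a block of length $n$ costs at most $(1+o(1))gn/2+o(h^2/g)$.

Adding these costs, with $n\ge N$ and $g=\gamma$, gives $L\le(1-\alpha+o(1))\gamma$. ∎

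### 7.9 Proof of Theorem 3

Here $\theta_k\equiv\Theta$, and Lemma 7 applies for large $A$. By (14) and the tail bound on $W_k$, a large $A$ also ensures that

$$|\eta+\zeta|\le\Theta/8,\qquad |e|\le C\Theta$$

at all times $t\ge t_0$ of a block, except with probability at most $N^{-2}$.

On this event, let $j$ be the first reset with $t\ge t_0$, if there is one. Lemma 3 gives $K_{j+i}\ge c/i$. Since $\sum1/i$ diverges, (F2) shows that $|e|\le\Theta/4$ after a bounded number of updates, and for the rest of the block. Then $|z|\le3\Theta/8$, so no further reset occurs.

Consequently $EZ\le C$. With $g=\sqrt{\log N/N}$, Lemma 7 bounds the cost of each block by $C(h^2+\sqrt{N\log N})$. Dividing by $N$ completes the proof. ∎
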